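# Hypergraph Colourings: the Threshold for Rapid Mixing in Terms of Berge Degree and Neighbourhood Size, up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\Delta_1$ be the Berge degree of a hypergraph, the largest number of edges that pairwise meet in the same single vertex. Let $\Delta_3$ be the largest number of neighbours of a vertex. Path coupling shows that the single-site Markov chain on proper $k$-colourings is rapidly mixing when $k$ exceeds the *sum* of these degrees.

We show that the worst-case threshold is their *geometric mean*, up to absolute constant factors. If $k\ge C\sqrt{\Delta_1\Delta_3}$, the chain mixes in $O(n\log n)$ steps, whatever the edge sizes. If $2\le k\le c\sqrt{\Delta_1\Delta_3}$, there are 4-uniform hypergraphs within these degree bounds on which every single-site chain needs exponential time, and approximate counting is NP-hard.

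When all edges have at most three vertices, $k\ge C\Delta_1$ suffices for polynomial mixing from any proper colouring, however large the other degrees are. Our examples also refute a sufficient condition, $k>\Delta_1+\Delta_4$, stated by Bubley and Dyer in terms of a fourth notion of degree.

## 1 Introduction

A graph of maximum degree $\Delta$ can be coloured greedily with $\Delta+1$ colours, and sampling a colouring needs few more. Jerrum [14] proved rapid mixing for $k>2\Delta$ colours, and a recent preprint of Mizgerd [17] reaches $k\ge\Delta+2$. In a hypergraph the greedy algorithm is governed by the Berge degree $\Delta_1$ [3, 18], which may be small even when a vertex lies in very many edges. It is natural to ask how far $\Delta_1$ also governs sampling.

Bubley and Dyer [5] took up this question in the paper that introduced path coupling. Besides $\Delta_1$, they considered the number $\Delta_2$ of edges at a vertex, the number $\Delta_3$ of neighbours, and a fourth degree $\Delta_4\le\min\{\Delta_2,\Delta_3\}$. They stated that $k>\Delta_1+\Delta_4$ gives rapid mixing. This is false as stated, but their argument does establish the condition $k>\Delta_1+\Delta_3$. Here we determine, to within a constant factor, how far that condition can be improved.

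Later work has concentrated on $\Delta_2$. Bordewich, Dyer and Karpinski [4] obtained rapid mixing for $k>\Delta_2$ when edges have at least four vertices, and for $k\ge1.65\Delta_2$ in 3-uniform hypergraphs of large degree. Algorithms based on the local lemma, most recently [15], need of order $\Delta_2^{2/(r-1)}$ colours for $r$-uniform hypergraphs with $r$ fixed. There are also bounds for linear hypergraphs [2, 9], where $\Delta_1=\Delta_2$. In the other direction, Galanis, Guo and Wang [10] proved approximate counting NP-hard for $\Delta_2\ge5k^{r/2}$, with $k,r\ge4$ both even. We know of no previous improvement to the order of $\Delta_1+\Delta_3$ as a function of those two degrees.

In Section 2 we prove two mixing theorems. The first gives $O(n\log n)$ mixing for all hypergraphs when $k\ge C\sqrt{\Delta_1\Delta_3}$. The gain can be polynomial. For example, the construction of Section 3.1, with $t=s^2$, gives 4-uniform hypergraphs with $\Delta_1,\Delta_2,\Delta_3$ of orders $s,s^5,s^3$. Path coupling then needs of order $s^3$ colours and the local lemma $s^{10/3}$, whereas we need $s^2$. The second theorem shows that $k\ge C\Delta_1$ gives relaxation time $O(n)$ when edges have at most three vertices. Our constants are large, and we have not tried to optimize them.

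In Section 3 we show that the first theorem is tight up to the constant, for every pair of bounds $\Delta_1\le\Delta_3$, and that the second fails for edges of size four. The lower bounds hold unconditionally for single-site chains, and for all approximate counting algorithms unless NP = RP. Section 3.4 deals with $\Delta_4$, and Section 4 lists some open questions.

### 1.1 Notation and preliminaries

Let $G=(V,E)$ be a hypergraph with $n$ vertices and at least one edge. Every edge has at least two vertices. Write $N(v)$ for the set of other vertices that share an edge with $v$. Following [5], define

- $\delta_1(v)$, the largest number of edges through $v$ that pairwise meet only in $v$;
- $\delta_2(v)$, the number of edges through $v$;
- $\delta_3(v)=|N(v)|$;
- $\delta_4(v)$, the largest size of a set $S\subseteq N(v)$ no two of whose members lie in a common edge with $v$.

Put $\Delta_i=\max_v\delta_i(v)$. Clearly $1\le\Delta_1\le\Delta_3$.

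A colouring is a map $V\to\{1,\dots,k\}$. It is *proper* if no edge is monochromatic, and $\pi$ is the uniform distribution on proper colourings. An edge $e\ni v$ makes colour $c$ *critical* at $v$ if all of $e\setminus\{v\}$ has colour $c$. Edges that make different colours critical meet only in $v$. Hence, in any colouring, *at most $\Delta_1$ colours are critical at a vertex*.

The chain $\mathcal M$ is that of [5] for proper colourings. It proposes a uniformly random vertex $v$ and colour $c$, and gives $v$ colour $c$ unless $c$ is critical at $v$. It is defined on all colourings, and $\pi$ is stationary. Its mixing time $\tau(\varepsilon)$ is the number of steps needed to come within variation distance $\varepsilon$ of $\pi$ from the worst start. This distance is at most the probability of disagreeing with a coupled stationary copy.

Our samplers give a fully polynomial randomized approximation scheme (*fpras*) for counting, by deleting edges one at a time as in [14]. Deletion increases neither $\Delta_1$ nor $\Delta_3$, and the deleted edge is monochromatic with probability at most $1/(k-\Delta_1)$.

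## 2 Two mixing theorems

Throughout this section $m=\Delta_1$ and $d=\Delta_3$.

A disagreement in colour $c$ can pass to any of $d$ neighbours, each at rate $1/k$. This is what path coupling counts. To travel further, however, the disagreement needs other vertices of colour $c$ close by, and the Berge degree limits the chance of this to about $m/k$. The relevant quantity should therefore be $md/k^2$. The difficulty is that edges overlap, so the same vertices may assist many times.

We follow disagreements backwards along a shortest path in space and time, as Hermon, Sly and Zhang [12] did for hypergraph independent sets. We pay only for a small *kernel* of each edge on the path, and arrange that these kernels are disjoint.

### 2.1 Edges of any size

**Theorem 1 (Geometric Mean)** *If $k\ge10^6\sqrt{\Delta_1\Delta_3}$, then $\mathcal M$ has $\tau(\varepsilon)=O(n\log(n/\varepsilon))$, with an absolute implied constant.*

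We need two lemmas. The first uses a branching count that goes back to Erdős and Lovász [7].

**Lemma 1 (Kernels)** *Let $z>0$ satisfy $mdz^2\le1/11$. For each vertex $v$ there is a family $\mathcal K_v$ of nonempty subsets of $N(v)$ such that every edge through $v$ contains a member of $\mathcal K_v$, and*
$$\sum_{K\in\mathcal K_v}z^{|K|}\le6mz .$$

**Proof:** Put $r=\lfloor1/(2mz)\rfloor$. Let $\mathcal L$ consist of the sets $e\setminus\{v\}$, for $e\ni v$, that have size at most $r$. Consider families $\mathcal K$ of nonempty subsets of $N(v)$, each of size at most $r$, such that $\mathcal K$ has no $m+1$ pairwise disjoint members and every member of $\mathcal L$ contains a member of $\mathcal K$. One such family is $\mathcal L$ itself. Choose one that minimizes $\sum_{K\in\mathcal K}|K|$.

Let $T$ be a nonempty proper subset of some $K\in\mathcal K$. Replacing $K$ by $T$ must create $m+1$ disjoint members. So $\mathcal K$ has $m$ disjoint members that all avoid $T$. Their union $U_T$ has at most $rm$ vertices, avoids $T$, and meets every member of $\mathcal K$.

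Now count the members of size $j$. Each meets the union of a fixed maximal disjoint collection of such members, which has at most $jm$ vertices. Each can therefore be listed by choosing a first element in at most $jm$ ways, and then repeatedly extending the current set $T$ by an element of $U_T$. Hence
$$\sum_{K\in\mathcal K}z^{|K|}\le\sum_{j\ge1}jm(rm)^{j-1}z^j\le mz\sum_{j\ge1}j2^{1-j}=4mz .$$

To cover the larger edges, add all $(r+1)$-subsets of $N(v)$. Since $r+1>1/(2mz)$, these contribute at most
$$\left(\frac{\mathrm e\,dz}{r+1}\right)^{r+1}\le(2\mathrm e\,mdz^2)^{r+1}\le2^{-(r+1)}\le\frac1{r+1}\le2mz .\qquad\square$$

Run two copies $X,Y$ of $\mathcal M$, using the same proposal $(v_t,c_t)$ at step $t$. Regard this proposal as a *token* $t$, born at time $t$, with vertex $v_t$ and colour $c_t$. In each copy, a vertex holds the last token it accepted, or an *initial* token if it has accepted none.

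A token is *alive* at time $t$ if some copy holds it after step $t$. Thus at most two tokens are alive at any vertex, and the times at which a token is alive form an interval beginning at its birth.

Call a proposal *clean* if both copies accept it. A clean proposal kills all older tokens at its vertex. Since $k\ge4m$, any given vertex receives a clean proposal with probability at least $1/(2n)$ at each step, whatever the past. *Slot* $\sigma$ is the time interval $((\sigma-1)n,\sigma n]$.

**Lemma 2 (Tokens)** *Fix a finite list of vertices $u_j$, colours $\gamma_j$ and slots $\alpha_j\le\beta_j$. Consider the event that there are distinct non-initial tokens, the $j$th having vertex $u_j$ and colour $\gamma_j$ and being alive at some time in each of the slots $\alpha_j$ and $\beta_j$. Its probability is at most*
$$\prod_j\frac{14}{k}\,\mathrm e^{-(\beta_j-\alpha_j)/4}.$$

**Proof:** Fix distinct birth times $s_j\le\alpha_jn$. The $j$th token must be alive throughout the possibly empty interval $I_j=(s_j,(\beta_j-1)n]$. Let $N_t$ be the number of these intervals that contain $t$. If three of them belong to one vertex, the event is impossible. Otherwise $N_t\le2n$, and at least $N_t/2$ specified vertices must avoid a clean proposal at step $t$. Given the past, this has probability at most $\mathrm e^{-N_t/4n}$.

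At a birth time $t$ we instead require a specified proposal. This has probability $1/(nk)\le(2/nk)\,\mathrm e^{-N_t/4n}$. Multiplying over all steps gives the bound $\prod_j(2/nk)\,\mathrm e^{-|I_j|/4n}$.

Finally, $|I_j|\ge(\beta_j-\alpha_j-1)n+(\alpha_jn-s_j)$, and $\mathrm e^{1/4}\sum_{i\ge0}\mathrm e^{-i/4n}\le7n$. Summing over the $s_j$ proves the lemma. □

**Proof of Theorem 1:** Let $L=\Lambda n$, where $\Lambda$ is a positive integer. Except with probability $4n\mathrm e^{-\Lambda/2}$, every vertex receives a clean proposal in each interval $((j-1)L,jL]$, $1\le j\le4$. Assume this happens. Then, for each such $j$, a token alive at or after time $jL$ was born after $(j-1)L$. Assume also that $X_{4L}\ne Y_{4L}$.

*A path of conflicts.* Step $t$ is a *conflict* if exactly one copy accepts it. For each conflict, choose an edge $e_t$ that makes $c_t$ critical at $v_t$ in the rejecting copy. Let $F_t$ consist of token $t$ and the tokens that this copy holds on $e_t\setminus\{v_t\}$. These all have colour $c_t$. Let $t^-$ be the token that the rejecting copy keeps at $v_t$. All of $F_t\cup\{t^-\}$ is alive at time $t$. For conflicts $s<t$, write $s\to t$ if $F_t$ meets $F_s\cup\{s^-\}$.

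Suppose the copies hold different non-initial tokens at a vertex. Then the younger token $s$ is a conflict, and the older is $s^-$. In particular, there is a conflict in $(3L,4L]$. Moreover, at any conflict $t>2L$ the copies differ somewhere on $e_t\setminus\{v_t\}$, so $s\to t$ for some conflict $s>L$.

There is therefore a path $t_0\to t_1\to\dots\to t_\ell$ with $t_0\in(L,2L]$ and $t_\ell\in(3L,4L]$. Take a shortest one. Write $F_i=F_{t_i}$ and $F_{\ell+1}=\emptyset$. No token involved is initial, and minimality gives
$$F_j\cap(F_i\cup\{t_i^-\})=\emptyset\qquad(j\ge i+2).\tag{1}$$

For $1\le i\le\ell$ we define an entry $a_i\in F_i$ and an exit $b_{i-1}\in F_{i-1}$. If $F_{i-1}$ meets $F_i$, let $a_i=b_{i-1}$ be a common token. Otherwise let $b_{i-1}=t_{i-1}$ and $a_i=t_{i-1}^-$. Put $b_\ell=t_\ell$. Then, for $1\le i\le\ell$,
$$a_i\notin F_j\quad(j>i),\qquad b_i\notin F_{i-1},\qquad b_i\ne a_i.\tag{2}$$
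The first assertion follows from (1). For the others, $b_i$ either lies in $F_{i+1}$ or is born at time $t_i$. In both cases it avoids $F_{i-1}\cup\{t_{i-1}^-\}$, which contains $a_i$.

*A trail of distinct tokens.* Put $q=126/k$, and take the kernels of Lemma 1 with $z=2q$. We select tokens by a sequence of *hops*. Each hop uses some new tokens and lands on one of them. It has a time at which these tokens, and the previous landing token, are all alive. Hop 0 uses only $a_1$, at time $t_0$.

The remaining hops are grouped into *moves*. At the start of a move we stand on some $a_i$, and no other token of $F_i\cup\dots\cup F_\ell$ has been used. The edge $e_{t_i}$ contains a kernel of the vertex of $a_i$. Let $K\subseteq F_i\setminus\{a_i\}$ be the tokens on that kernel. The move is as follows.

1. Use $K$, at time $t_i$. If $K$ meets $F_{i+1}$, land in $K\cap F_{i+1}$ and put $i'=i+1$. Otherwise put $i'=i$, and land on $b_i$ if $b_i\in K$, or anywhere in $K$ if not.
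2. If we are not on $b_{i'}$, hop to it, at time $t_{i'}$. Both tokens lie in $F_{i'}$, so this hop goes to a neighbouring vertex and keeps the colour.
3. If $i'=\ell$, stop. Otherwise, if $a_{i'+1}\ne b_{i'}$, hop to $a_{i'+1}$, at time $t_{i'}$. This hop keeps the vertex and may change the colour.

By (2), the token used in step 2 is new. By (1), (2) and the choice of $i'$, the set $K\cup\{a_i\}$ avoids $F_{i'+1}\cup\dots\cup F_\ell$. So does $b_{i'}$, unless it equals $a_{i'+1}$. Thus the token used in step 3 is new, and the next move starts in the required position.

*Counting trails.* The *pattern* of a trail records:

- the vertex and colour of $a_1$;
- for each move, its kernel, its landing vertex in step 1, and any neighbour chosen in step 2 or colour chosen in step 3;
- the slots $\sigma_0\le\dots\le\sigma_h$ of the hops.

The pattern determines the vertex and colour of every token used. The last hop has time $t_\ell$, so $\sigma_0\le2\Lambda$ and $\sigma_h-\sigma_0\ge\Lambda$.

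The tokens of hop $j$ are alive in slot $\sigma_j$. For $j<h$, its landing token is also alive in slot $\sigma_{j+1}$. By Lemma 2, a pattern with $N$ tokens occurs with probability at most
$$(14/k)^N\,\mathrm e^{-\Lambda/8}\prod_{j<h}\mathrm e^{-(\sigma_{j+1}-\sigma_j)/8}.$$
Summing over a slot increment gives a factor less than 9, and every hop uses at least one token. We may therefore account for the increments by giving each token after the first the weight $9\cdot14/k=q$.

Put $x=q\sqrt{md}\le126\cdot10^{-6}$, and recall that $m\le d$. The possible moves from a given vertex $v$ and colour have total weight at most
$$\sum_{K\in\mathcal K_v}|K|q^{|K|}(1+dq)(1+kq)\le12mq\,(1+dq)\cdot127\le1524(x+x^2)<\tfrac12 .$$
Now sum over the first vertex, the first colour, $\sigma_0$, and the number of moves. We obtain
$$\mathbf P(X_{4L}\ne Y_{4L})\le4n\mathrm e^{-\Lambda/2}+28n\Lambda\,\mathrm e^{-\Lambda/8}.$$
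This is at most $\varepsilon$ for a suitable $\Lambda=O(\log(n/\varepsilon))$. □

**Remark:** The proof also gives a sampler for the extended Potts framework of [5], at any inverse temperature $\gamma\ge0$ and under the same condition on $k$. Accept $(v,c)$ with probability $\mathrm e^{-\gamma j}$, where $j$ edges make $c$ critical at $v$. This rule differs from that of [5], but is reversible for the same Gibbs distribution. Couple acceptances by a common uniform variable. At a conflict, some edge makes $c$ critical in the rejecting copy only, and we take it as $e_t$. Nothing else changes. ○

### 2.2 Edges of size at most three

For small edges the number of neighbours is irrelevant. Instead of summing over the neighbours from which a disagreement might have come, we search through them and stop at the first candidate. Revealing randomness backwards on demand is in the spirit of [8].

**Theorem 2 (Small Edges)** *Suppose every edge has at most three vertices, and $k\ge10^8\Delta_1$. Then $\mathcal M$, restricted to proper colourings, has spectral gap at least $1/(8n)$. From any proper colouring it is within $\varepsilon$ of $\pi$ after $\lceil8n\ln(k^n/\varepsilon)\rceil$ steps.*

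**Proof:** We first analyse a scan. Each *sweep* updates every vertex once, in a fixed order for odd sweeps and in the reverse order for even sweeps. An update draws a uniformly random ordering of the colours and takes the first that is not critical. Two copies $X,Y$ use the same orderings. With $A=300$, we claim that they disagree at a given vertex after $L$ sweeps with probability at most $8A\,2^{-L}$.

*Cells and labels.* The *cell* $(v,i)$, for $1\le i\le L$, is the update of $v$ in sweep $i$. For $i\ge2$, it *sees* the latest earlier cell of each other vertex. The cells it sees lie in sweeps $i-1$ and $i$.

The *label* of a cell records the first colour of its ordering, the colours taken by $X$ and $Y$, and which of these two comes earlier. Its *palette* is the set of these at most three colours.

Given all earlier updates, a label with $j$ palette colours has probability at most $w=(2/k)^j$. To see this, read the ordering from the start. Each palette colour after the first is taken by a copy that has rejected everything so far, and so is uniform over at least $k-m\ge k/2$ colours.

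Give each label the *weight* $2w$. At most 12 labels have a given palette. The total weight is therefore at most $A$ over all labels, at most $A/k$ over those containing a given colour, and at most $A/k^2$ over those containing two given colours.

Let $B(v)$ be the union of a maximal disjoint family of sets $e\setminus\{v\}$ with $e\ni v$. Then $|B(v)|\le2m$, and every edge through $v$ meets $B(v)$. For a cell $\omega=(v,i)$, let $B(\omega)$ be the set of cells $(u,i')$ with $u\in B(v)$ and $|i'-i|\le1$. It has at most $6m$ cells, and their palettes contain at most $18m$ colours.

*The exploration.* To *ask* a cell about $c$ is to learn whether $c$ is in its palette. If it is, the cell is *revealed*, and we learn its label. Begin by revealing the given cell of sweep $L$, and stop if the copies agree there. Otherwise repeat the following steps, making all choices in a fixed order.

1. *Closure.* While some revealed cell $\omega$ is unprocessed, process it: for each colour in its palette, ask each still unrevealed cell of $B(\omega)$ about that colour.
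2. Stop if a cell of sweep 1 or 2 has been revealed.
3. *Search.* Let $\beta$ be the chronologically earliest revealed cell at which the copies disagree. Of their two colours there, let $c$ be the earlier in the ordering. Name the copies so that $Y$ took $c$; then $X$ rejected it. Let $U$ be the set of unrevealed cells $x$ seen by $\beta$ such that:

   (a) some edge consists of the vertices of $\beta$, of $x$, and of a revealed cell seen by $\beta$ that has colour $c$ in both copies;

   (b) no edge makes $c$ critical at $x$ in $Y$ using only revealed cells seen by $x$.

   Ask the cells of $U$ about $c$ in turn until one is revealed, omitting those asked about $c$ in earlier searches.

The set $U$ depends only on the information already obtained. After each closure we have the following property.

(∗) If $\omega$ is revealed, then so is every cell of $B(\omega)$ that shares a palette colour with it.

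*Every search succeeds.* Some edge makes $c$ critical at $\beta$ in $X$. One of the cells that $\beta$ sees on this edge lies in $B(\beta)$. It is revealed by (∗), and the copies agree there by the choice of $\beta$. Since $Y$ took $c$, the edge has a third cell $x$, which has colour $c$ in $X$ only. This cell is unrevealed, again by the choice of $\beta$, and it satisfies (a).

It also satisfies (b). The copies agree on the revealed cells that $x$ sees, so an edge violating (b) would make $c$ critical at $x$ in $X$. Finally, $x$ has not been asked about $c$ before, or it would have been revealed.

*Every search is paid for.* Now let $x$ be the cell that the search finds. Call the search *rare* if the palette of $x$ shares a colour other than $c$ with an already revealed cell of $B(x)$. We show that, if the search is not rare, the next closure reveals at least one cell.

Let $f$ be the first colour in the ordering at $x$. By (a), $Y$ did not take $c$ at $x$. So either $f=c$ and $Y$ rejected it, or $f\ne c$ and $X$ rejected it. Take an edge responsible for this rejection. On it, $x$ sees a cell $y\in B(x)$ with $f$ in its palette. If $y$ is unrevealed, the next closure reveals it.

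Suppose instead that $y$ was already revealed. If $f\ne c$, the search is rare. If $f=c$, then another cell of the edge lies in $B(y)$ and has $c$ in its palette. By (∗), this cell was revealed before the search, so it is not $x$. The edge then violates (b), a contradiction.

Suppose a complete exploration reveals $R$ cells. Let $g$ of them be revealed by closure and $s$ by searches, and let $h$ of the searches be rare. We have shown that
$$R=1+g+s,\qquad g+h\ge s,\qquad\text{and hence}\qquad 2(g+h)\ge R-1.\tag{3}$$

*Counting explorations.* Define the weight of a complete transcript to be the product of the weights of its revealed labels, multiplied by $1-1/k$ for each negative answer in a search.

This weight bounds the probability of the transcript, as we see by multiplying conditional probabilities over the cells in chronological order. An unrevealed cell with $j$ negative search answers must have a first colour avoiding $j$ given colours. This has probability at most $(1-1/k)^j$. A revealed cell has its label with probability at most $w$. If it gave $j$ negative search answers first, then $j\le18m$: by (a), a cell $x$ is asked in searches only about colours in the palettes of $B(x)$. Thus $w\le2w(1-1/k)^j$.

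Put $z=16(A+1)$, so that $18mAz/k\le1/2$. Multiply the weight by $z$ for each cell revealed by closure and for each rare search. Given the transcript so far, the possible outcomes of processing one cell now have total weight at most $(1+Az/k)^{18m}\le2$. The outcomes of one search have total weight at most
$$\sum_{j\ge0}\left(1-\frac1k\right)^j\left(\frac Ak+\frac{18mAz}{k^2}\right)\le A+1 .$$
Summing over the tree of transcripts from the leaves upwards gives
$$\sum\text{weight}\cdot z^{g+h}\,2^{-R}(A+1)^{-s}\le A .$$
By (3), $z^{g+h}\ge(A+1)^s4^{R-1}$. Hence $\mathbf E(2^R)\le4A$.

Each new cell lies within one sweep of a cell revealed before it. If the copies disagree at the starting cell, the exploration reaches sweep 1 or 2, and so $R\ge L-1$. The claim follows from Markov's inequality.

*From the scan to $\mathcal M$.* On proper colourings, the update at $v$ is an orthogonal projection $P_v$ of $L^2(\pi)$. Number the vertices in scan order, and put $\Pi=P_n\cdots P_1$. Two sweeps act as the self-adjoint operator $\Pi^*\Pi$. By the claim, its eigenvalues on functions of mean zero are at most $1/4$. So $\|\Pi f\|\le\|f\|/2$ for every such function $f$.

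We use an observation familiar from quantum union bounds (see [11]). With $f_j=P_j\cdots P_1f$ and $f_0=f$, the sum $f-f_j=(f-P_jf)+P_j(f-f_{j-1})$ is orthogonal. By induction,
$$\sum_v\|f-P_vf\|^2\ge\|f-\Pi f\|^2\ge\|f\|^2/4 .$$

Having chosen $v$, the chain $\mathcal M$ applies $P_v$ with probability equal to the fraction of colours that are not critical, and otherwise does nothing. This fraction is at least $1/2$ and does not depend on the colour of $v$. Hence $\mathcal M$ is positive semidefinite, and its Dirichlet form is at least $\|f\|^2/(8n)$. The mixing bound follows, since each proper colouring has probability at least $k^{-n}$. □

## 3 Lower bounds

A *single-site chain* is any Markov chain with stationary distribution $\pi$ that recolours at most one vertex per step. This includes $\mathcal M$ with any of the non-uniform vertex distributions considered in [5].

**Theorem 3 (Block Hypergraphs)** *There is an absolute constant $K_0$ with the following property. Fix integers $k\ge2$ and $2\le s\le k/2+1$, and consider the 4-uniform hypergraphs with*
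$$\Delta_1\le s-1,\qquad\Delta_3\le K_0k^2/s,\qquad\Delta_4\le\max\{s-1,\;K_0k^2/s^2\}.$$

1. *For infinitely many of them, every single-site chain has $\tau(1/4)\ge\mathrm e^{\Omega(n)}$, even when started at proper colourings. The implied constant depends on $k$ and $s$.*
2. *It is NP-hard to approximate their number of proper $k$-colourings within a factor of 2.*

**Corollary 1** *Let $1\le m\le d$ and $2\le k\le\sqrt{md}/(2K_0)$ be integers. Both conclusions of Theorem 3 hold for the 4-uniform hypergraphs with $\Delta_1\le m$ and $\Delta_3\le d$.*

**Proof:** Take $s=\min\{m,\lfloor k/2\rfloor\}+1$. If $s=m+1$, then $K_0k^2/s\le d$. Otherwise $s\ge k/2$, and $K_0k^2/s\le2K_0k\le\sqrt{md}\le d$. □

Thus Theorem 1 is tight up to its constant. Taking $m=1$ shows that Theorem 2 does not extend to edges of size four.

### 3.1 The construction

Replacing each node of a graph by a pair of vertices is a device used in [4, 10]. For $s=2$ and even $k\ge4$, part 2 of Theorem 3 is contained in the proof of [10]. We use larger blocks, and let *every pair* inside a block take part. A block then costs $s$ neighbours but supplies about $s^2/2$ pairs, and this produces the geometric mean. We combine this with the blow-up of Luby and Vigoda [16].

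Let $H$ be a graph with $N$ nodes and maximum degree at most $D$. Give each node $t$ disjoint *blocks* of $s$ vertices. An edge of $G$ is the union of two vertices from one block and two vertices from a block of an adjacent node.

Every edge through $v$ contains exactly one other vertex of the block of $v$. A set counted by $\delta_4(v)$ either lies within that block, or avoids it and has at most one vertex in each adjacent block. Hence
$$\Delta_1\le s-1,\qquad\Delta_3\le(D+1)ts,\qquad\Delta_4\le\max\{s-1,Dt\}.\tag{4}$$

We take $D$ to be an absolute constant, large enough for the two graph families used below. Put
$$\lambda=s^2/k^2\le1,\qquad K=\max\{D+1,60\},\qquad t=\lceil K/\lambda\rceil\le2K/\lambda.$$
Then (4) gives the degree bounds of Theorem 3, with $K_0=2K^2$.

A colour is *repeated* in a block if it appears there at least twice. Given a colouring, let $I_c$ be the set of nodes having a block in which $c$ is repeated. The colouring is proper exactly when every $I_c$ is independent in $H$.

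Let $g(j)$ be the number of colourings of one block whose repeated colours all lie in a prescribed set of size $j$. Since $s\le k$, we have $g(0)>0$.

**Lemma 3** *For $0\le j<k$, we have $\mathrm e^{\lambda/9}\le g(j+1)/g(j)\le\mathrm e^{3\lambda}$.*

**Proof:** Fix a set $J$ of $j$ colours and a colour $c\notin J$. Let $h(r)$ count the colourings of $r$ vertices that avoid $c$ and repeat only colours in $J$. Sorting by the number of uses of $c$ gives
$$g(j)=h(s)+s\,h(s-1),\qquad g(j+1)-g(j)=\sum_{i=2}^s\binom si h(s-i).$$
An unused colour can always be given to a further vertex, so $(k-r)h(r-1)\le h(r)\le k\,h(r-1)$. It follows that $k\,h(s-1)\le g(j)\le2k^2h(s-2)$. Since $k-s+1\ge k/2$, we also have $h(s-1)\ge(k/2)^{i-1}h(s-i)$. Using $2s/k\le2$, we obtain
$$\frac\lambda8\le\binom s2\frac1{2k^2}\le\frac{g(j+1)}{g(j)}-1\le\frac12\sum_{i\ge2}\frac{(2s/k)^i}{i!}\le3\lambda .$$
Finally, $1+\lambda/8\ge\mathrm e^{\lambda/9}$ for $0\le\lambda\le1$. □

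### 3.2 Slow mixing

We prove part 1 by finding a bottleneck of the kind used by Dyer, Frieze and Jerrum [6] for independent sets.

For an independent set $I$ of $H$, let $Z_I$ count the proper colourings with $I_1\subseteq I$. We claim that
$$\mathrm e^{\lambda t|I|/9}\le Z_I/Z_\emptyset\le\mathrm e^{3\lambda t|I|}.\tag{5}$$
Permit colour 1 to be repeated in the $t|I|$ blocks of $I$, one block at a time. At each stage, fix the colouring outside the new block. No adjacent node repeats colour 1, because $I$ is independent. The number of extensions to the block therefore rises from $g(j)$ to $g(j+1)$, for some $j$. Lemma 3 now gives (5).

For a suitable constant $D_1$, there are infinitely many $D_1$-regular graphs whose adjacency eigenvalues, other than the largest, have absolute value at most $D_1/100$. By the expander mixing lemma, if such a graph has $M$ nodes, any two sets of more than $M/100$ nodes are joined by an edge. (See [13] for both facts.)

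Let $H$ be the bipartite double cover of such a graph, with sides $W,W'$ of size $M$. Every independent set of $H$ has at most $M/100$ nodes on one of the sides. Also, $H$ has an automorphism that exchanges the sides.

Put $\Phi=|I_1\cap W|-|I_1\cap W'|$. Recolouring one vertex changes $\Phi$ by at most one. A proper colouring with $\Phi=0$ has $|I_1|\le M/50$. There are at least $Z_W$ proper colourings, so (5) and $\lambda t\ge60$ give
$$\pi(\Phi=0)\le4^M\exp\left(\frac{3\lambda tM}{50}-\frac{\lambda tM}9\right)\le4^M\mathrm e^{-3M}\le\mathrm e^{-M}.$$
By symmetry, $\pi(\Phi>0)=\pi(\Phi<0)\ge1/3$.

Start a single-site chain from $\pi$ conditioned on $\Phi>0$. By stationarity, its distribution is pointwise at most $3\pi$ at all times. It must pass through $\Phi=0$ to reach $\Phi<0$, and it does so within $T$ steps with probability at most $3T\mathrm e^{-M}$. Its variation distance from $\pi$ is thus at least $1/3-3T\mathrm e^{-M}$. By convexity, the same bound holds from some fixed proper colouring. Hence $\tau(1/4)\ge\mathrm e^M/36$, where $n=2Mts$. □

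### 3.3 Approximate counting

For part 2 we use a result of Alon, Feige, Wigderson and Zuckerman [1]. For every constant $\rho$ there is a constant $D_2$ such that it is NP-hard to approximate the independence number within a factor $\rho$, in graphs of maximum degree at most $D_2$. Take $\rho=100$ and $D=\max\{D_1,D_2\}$.

Let $H$ be such a graph, with independence number $\alpha$. Let $Z$ be the number of proper colourings of $G$.

Fix independent sets $J_1,\dots,J_k$, and let $j_u$ be the number of them that contain node $u$. Exactly $\prod_ug(j_u)^t$ colourings satisfy $I_c\subseteq J_c$ for every $c$, and all of them are proper. Every proper colouring arises from at least one of the at most $2^{kN}$ choices of these sets. One choice takes every $J_c$ to be a maximum independent set. By Lemma 3,
$$\mathrm e^{\lambda tk\alpha/9}\le Z/g(0)^{tN}\le2^{kN}\mathrm e^{3\lambda tk\alpha}\le\mathrm e^{4\lambda tk\alpha}.$$
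The last step uses $N\le(D+1)\alpha\le\lambda t\alpha$.

Suppose $\hat Z$ is within a factor of 2 of $Z$. Since $\lambda tk\ge120$ and $\alpha\ge1$,
$$\frac\alpha{10}\le\frac{\ln\big(\hat Z/g(0)^{tN}\big)}{\lambda tk}\le5\alpha .$$
This determines $\alpha$ within a factor of 50. The hypergraph $G$ can be built in polynomial time, so Theorem 3 is proved. □

### 3.4 The fourth degree

**Corollary 2** *The condition $k>\Delta_1+\Delta_4$ of [5, Section 3.1.2] does not imply rapid mixing. Both conclusions of Theorem 3 hold*

1. *for all large $k$, for 4-uniform hypergraphs with $\Delta_1+\Delta_4=O(k^{2/3})$;*
2. *for all $k\ge2$, for hypergraphs of unrestricted edge size with $\Delta_1=\Delta_4=1$.*

**Proof:** For the first statement, take $s=\lceil k^{2/3}\rceil$. For the second, take $s=2$ and add $V$ itself as an edge. This changes neither $\Delta_1$ nor the set of proper colourings, and it makes $\Delta_4=1$. □

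**Remark:** The argument in [5] supposes that two vertices influenced by a change at $v$ cannot lie in a common edge with $v$. But they may be influenced through two different edges and lie together in a third. In our construction, suppose that $v$ and exactly one other vertex of its block are red, and that an adjacent block has one red vertex. Then red is critical at all $s-1$ remaining vertices of that block, while $\delta_4(v)$ counts only one of them.

The natural repair is to count sets $S\subseteq N(v)$ in which each member lies in an edge through $v$ that avoids the rest of $S$. If edges have at most $r$ vertices, there is such a set of size at least $\delta_3(v)/(\mathrm er)$. To see this, select neighbours independently with probability $1/r$, and keep those that are the only selected vertex of some edge through $v$. For bounded edge size, the repaired degree is therefore $\Delta_3$, up to a constant factor. ○

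## 4 Conclusions and further work

Consider the hypergraphs with given bounds $\Delta_1\le\Delta_3$. The number of colours beyond which $\mathcal M$ is always rapidly mixing is $\Theta(\sqrt{\Delta_1\Delta_3})$. Unless NP = RP, the same is true for the existence of an fpras. Path coupling therefore gives the right order exactly when the two degrees are comparable, as they are for graphs. For edges of size at most three, the mixing threshold is $\Theta(\Delta_1)$, the lower bound coming from complete graphs.

We have not determined the constant in the general threshold. The blocks of Section 3 behave like sites of a hard-core model with fugacity about $s^2/2k^2$ for each colour. This suggests that those examples change behaviour near $\Delta_1\Delta_3=2\mathrm ek^2$ when $1\ll\Delta_1\ll k$, but we have no proof of this, or that they are extremal.

It also remains open whether the mixing time in Theorem 2 is $O(n\log n)$, and whether its constant can be brought close to 1.

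## References

[1] Noga Alon, Uriel Feige, Avi Wigderson, and David Zuckerman. Derandomized graph products. *Computational Complexity*, 5:60–75, 1995.

[2] Michael Anastos and Alan Frieze. Randomly coloring simple hypergraphs with fewer colors. arXiv:1703.05173, 2017.

[3] Claude Berge. *Graphs and Hypergraphs*. North-Holland, 1973.

[4] Magnus Bordewich, Martin Dyer, and Marek Karpinski. Path coupling using stopping times and counting independent sets and colourings in hypergraphs. arXiv:math/0501081, 2005.

[5] Russ Bubley and Martin Dyer. Path coupling: a technique for proving rapid mixing in Markov chains. In *38th Annual Symposium on Foundations of Computer Science*, pages 223–231, 1997.

[6] Martin Dyer, Alan Frieze, and Mark Jerrum. On counting independent sets in sparse graphs. *SIAM Journal on Computing*, 31:1527–1541, 2002.

[7] Paul Erdős and László Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, pages 609–627. North-Holland, 1975.

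[8] Weiming Feng, Heng Guo, Chunyang Wang, Jiaheng Wang, and Yitong Yin. Towards derandomising Markov chain Monte Carlo. arXiv:2211.03487, 2022.

[9] Alan Frieze and Páll Melsted. Randomly colouring simple hypergraphs. arXiv:0901.3699, 2009.

[10] Andreas Galanis, Heng Guo, and Jiaheng Wang. Inapproximability of counting hypergraph colourings. arXiv:2107.05486, 2021.

[11] Jingliang Gao. Quantum union bounds for sequential projective measurements. *Physical Review A*, 92:052331, 2015.

[12] Jonathan Hermon, Allan Sly, and Yumeng Zhang. Rapid mixing of hypergraph independent set. arXiv:1610.07999, 2016.

[13] Shlomo Hoory, Nathan Linial, and Avi Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

[14] Mark Jerrum. A very simple algorithm for estimating the number of $k$-colorings of a low-degree graph. *Random Structures and Algorithms*, 7:157–165, 1995.

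[15] Hongyang Liu, Chunyang Wang, Yitong Yin, Yiyao Zhang, and Can Zhou. A counting and sampling Lovász local lemma. arXiv:2608.08616, 2026.

[16] Michael Luby and Eric Vigoda. Fast convergence of the Glauber dynamics for sampling independent sets. *Random Structures and Algorithms*, 15:229–241, 1999.

[17] Clayton Mizgerd. The Glauber dynamics mixes rapidly on $(\Delta+2)$-colorings. arXiv:2612.51126.

[18] Ioan Tomescu. Sur le problème du coloriage des graphes généralisés. *Comptes Rendus de l'Académie des Sciences, Série A*, 267:250–252, 1968.
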